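# Estimating the regularization parameter together with a shift-invariant neighbor-interaction regularizer in least-squares image reconstruction

Claude

*Autonomous unpublished manuscript*

**Abstract**

Scolnik, Echebest and Guardarucci asked how to estimate the regularization parameter jointly with the function that penalizes differences between neighboring pixels. We show that a single data vector suffices for every system matrix, although the regularizer may have as many parameters as the image has pixels. We assume Gaussian noise of known covariance and shift-invariant interactions on a periodic grid of $n$ pixels, and we measure errors in the data norm.

For bounded images, and convex potentials of fixed growth exponent and polynomially bounded size, one rule comes within a factor $1+\varepsilon$ of the best choice of parameter, radius, weights and potentials. The remainder is $\varepsilon$ times the regularization term plus a polynomial in $\varepsilon^{-1}\log n$.

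For quadratic regularizers with nonnegative weights in an exponentially wide range, we find the exact order of the price. If the image follows the corresponding Gibbs prior and the optimal reconstruction has $d$ degrees of freedom, with $\log^5 n\le d\le n$, the worst-case excess error is of order $\sqrt{d\log n}$. We also prove a guarantee for a modified Mallows criterion that is uniform over all these weights. The rules are not claimed to run in polynomial time.

*Keywords:* least-squares problems; regularization; Gibbs priors; parameter choice; oracle inequalities; image reconstruction

## 1. Introduction

Discretized tomography leads to linear systems $Ax=b$ that are noisy, ill-conditioned and frequently rank-deficient. A standard remedy is to solve

$$\min_x\ \|Ax-b\|_{D_m}^2+U(x),\tag{1}$$

where $D_m$ weights the data and $U$ is the energy of a Gibbs prior (Lange, 1990):

$$U(x)=\sum_k\sum_j V_k(x_{j+k}-x_j).\tag{2}$$

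Here $j$ runs over the pixels and $k$ over the offsets between pixels. The usual choice is $V_k=\beta w_kV$, with a regularization parameter $\beta$, a potential $V$, and weights $w_k$ that vanish beyond a small radius.

Scolnik et al. (2008) solved a quadratic model of this kind by incomplete oblique projections. They used eight neighbors, chose the weights by trial, and read the parameter from the L-curve. Having found the model less effective for inhomogeneities larger than the neighborhood, they asked about larger radii, other weights and other functions. They left open the estimation of the parameter together with $U$.

When only $\beta$ is unknown, the L-curve (Hansen and O'Leary, 1993), generalized cross-validation (Wahba, 1990) and the criterion of Mallows (1973) are available. For quadratic $U$, optimality results are due to Li (1986) and Kneip (1994). Bellec and Yang (2019) proved that choosing among $q$ penalty matrices, each with its own free parameter, costs $O(1+\log q)$ times the noise variance. A grid over $n$ weights has $\log q$ at least of order $n$, and their bound is then no better than the error of unregularized least squares.

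Large families of linear filters can be handled in diagonal models (Cavalier and Tsybakov, 2002) and in denoising (Ostrovsky et al., 2016). Verzelen (2010) selected neighborhoods for a directly observed Gaussian field. Regularizers can also be learned from training images (Alberti et al., 2021; Melnyk and Neumayer, 2026). We know of no guarantee for estimating (2) with unrestricted radius from one data vector and an arbitrary matrix.

We give such guarantees for Gaussian noise of known covariance, shift-invariant interactions on a periodic grid, and the error $\|A(x-x^*)\|_{D_m}^2$, where $x^*$ is the true image.

- Theorem 1 treats bounded images and allows a different convex potential at every offset, subject to bounds on growth and size. Apart from a small multiple of the error and of the regularization term, the price of not knowing $U$ is polylogarithmic.
- Theorems 2 and 4 treat quadratic models with weights in $\{0\}\cup[e^{-n},e^n]$. Under the Gibbs prior the optimal error is the number $d$ of degrees of freedom, and for $d\ge\log^5n$ the worst-case price has exact order $\sqrt{d\log n}$.
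- Theorem 3 shows that a slightly modified Mallows criterion can be searched over all these weights.

Several tools are borrowed. Duplicating Gaussian data and approximating by random averages are classical in aggregation (Nemirovski, 2000). Algorithm 2 is a form of Q-aggregation (Dai et al., 2014; Bellec, 2018), and our lower bound follows the pattern of Tsybakov (2003). Lemma 1 combines peeling (Varadarajan and Xiao, 2012; Koutis, 2014) with algorithmic stability (Bousquet and Elisseeff, 2002; Shalev-Shwartz et al., 2010).

The idea that few offsets can replace many comes from the sparsification of Cayley graphs (Khanna et al., 2024; Basu et al., 2026). Those spectral results concern quadratic energies, and naming each retained offset costs $\log n$. The two main new steps here are a reduction to few offsets for general convex potentials (Lemma 1) and a maximum-entropy description of quadratic regularizers that saves this logarithm (Lemma 3).

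Section 2 fixes the models and Section 3 presents the algorithms. Upper bounds are proved in Section 4 and lower bounds in Section 5.

## 2. Regularized models

The pixels are indexed by a finite abelian group $G$ of order $n\ge3$, for instance the periodic grid $\mathbb Z_N^2$. We write $(\nabla_kx)_j=x_{j+k}-x_j$. Images that vanish outside a field of view, or are extended by reflection, are included by enlarging the grid and restricting the admissible images. Neighborhoods that are simply cut off at the border are not covered.

The matrix $A$ is an arbitrary real $m\times n$ matrix. We take $D_m$ to be the inverse covariance of the noise and absorb $D_m^{1/2}$ into $A$ and $b$. The data and the error are then

$$b=Ax^*+\xi,\qquad \xi\sim N(0,I_m),\qquad \ell(x)=\|A(x-x^*)\|^2.\tag{3}$$

Given a nonempty closed convex set $X$, let $x_U(y)$ be the minimum norm minimizer of $\|Ax-y\|^2+U(x)$ on $X$, and put $x_U=x_U(b)$. The letters $c,C$ denote positive absolute constants, and $C_p$ a constant depending only on $p$. Their values may change from line to line.

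**Definition 1 (Convex models).** Let $p\ge1$, $B\ge n$ and $X\subset[0,1]^G$. A potential $V$ is *admissible* if it is even and convex, $V(0)=0$, $V(1)\le B$, and $V(\lambda t)\le\lambda^pV(t)$ for all $t$ and all $\lambda\ge1$. The class $\mathcal U(p,B)$ consists of all functions (2) with admissible $V_k$.

This includes anisotropic total variation, powers $|t|^r$ with $1\le r\le p$, and, for $p\ge2$, the Huber and log-cosh potentials. The radius is unrestricted.

**Definition 2 (Quadratic models).** Let $X$ be a linear subspace, let $\gamma\in\{1,2\}$, and let $\mathcal W=(\{0\}\cup[e^{-n},e^n])^G$. For $w\in\mathcal W$ put

$$M_w=\sum_kw_k\nabla_k^T\nabla_k,\qquad U_w(x)=\langle x,M_w^\gamma x\rangle .$$

We write $x_w$ for $x_{U_w}$. Then $Ax_w(y)=H_wy$ for a symmetric matrix $0\le H_w\le I$. We set

$$\ell_w=\ell(x_w),\qquad u_w=U_w(x_w),\qquad d_w=\operatorname{tr}H_w .$$

The two values of $\gamma$ give the penalties $x^TMx$ and $\|Mx\|^2$ of Scolnik et al. (2008). The eigenvalue of $M_w$ at a character $\chi$ of $G$ is the *symbol*

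$$\psi_w(\chi)=\sum_kw_k|\chi(k)-1|^2 .$$

For a probability $\mu$ on $G$ we write $\hat\mu(\chi)=\sum_k\mu(k)\chi(k)$. Entropy and relative entropy are denoted by $\operatorname{Ent}$ and $\operatorname{KL}$. Besides the inequalities of Hoeffding, Bernstein and Fano, we use two known facts.

**(F1)** (Csiszár, 1975.) If $Q$ maximizes entropy on a closed convex set of probabilities on $G$, then every $\mu$ in that set satisfies $\operatorname{KL}(\mu\|Q)\le\operatorname{Ent}Q-\operatorname{Ent}\mu$.

**(F2)** (Laurent and Massart, 2000.) Let $Y=\sum a_i(g_i^2-1)$, with $a_i\ge0$ and independent standard normal $g_i$. For $y>0$, each of the events $Y>2\|a\|\sqrt y+2\|a\|_\infty y$ and $Y<-2\|a\|\sqrt y$ has probability at most $e^{-y}$.

## 3. Algorithms for estimating the regularizer

### 3.1. Convex potentials

The first algorithm searches a finite list that does not depend on the matrix or on the data. The list is constructed in Section 4.1.

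**Lemma 1.** *Let $0<\eta\le1/10$. There is a finite list $\mathcal L$ of convex functions of the form (2), depending only on $G,p,B,\eta$, with the following properties.*

*(i) Both $\log|\mathcal L|$ and the number of offsets used by each member are at most $C_p(\eta^{-1}\log B)^{C_p}$.*

*(ii) Let $X\subset[0,1]^G$ be closed and convex, $F:\mathbb R^G\to\mathbb R$ convex, $U\in\mathcal U(p,B)$ and $z\in X$. For some $U'\in\mathcal L$, the minimum norm minimizer $x$ of $F+U'$ on $X$ satisfies*

$$F(x)+U(x)\le F(z)+(1+9\eta)U(z)+7.\tag{4}$$

**Algorithm 1 (Selection of a sparse neighborhood)**

*Initialization:* Given $0<\varepsilon\le1$, set $\eta=\varepsilon^2/120$ and $\alpha=\sqrt{(1+\eta)^2-1}$. Draw $\zeta\sim N(0,I_m)$ and form $b^+=b+\alpha\zeta$ and $b^-=b-\zeta/\alpha$.

*Reconstruction step:* Compute $x_{(1+\eta)U'}(b^+)$ for every $U'\in\mathcal L$.

*Selection step:* Return the reconstruction $\hat x$ for which $\|A\hat x-b^-\|$ is smallest.

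### 3.2. Quadratic potentials

We start from a coarse description of the symbol. The next lemma is proved in Section 4.3.

**Lemma 2.** *For $0<\delta\le1$ there is a set $\mathcal N_\delta\subset\mathcal W$ with $\log|\mathcal N_\delta|\le C\delta^{-2}\log^3n$ such that every $w\in\mathcal W$ has some $w'\in\mathcal N_\delta$ with*

$$e^{-\delta}\psi_{w'}\le\psi_w\le e^{\delta}\psi_{w'}.\tag{5}$$

For $w'\in\mathcal N_{1/10}$ define $\varphi=2^{i+1}$ where $2^{i-1}<\psi_{w'}\le2^i$, $i\in\mathbb Z$, and $\varphi=0$ where $\psi_{w'}=0$. Let $\mathcal F$ be the set of these functions. Every $w\in\mathcal W$ then has some $\varphi\in\mathcal F$ with

$$\varphi/5\le\psi_w\le3\varphi/5.\tag{6}$$

For $\varphi\in\mathcal F$ and $t>0$, let $\mathcal C_t$ be the set of symmetric probabilities $\mu$ on $G$ with $\hat\mu\ge e^{-t\varphi}$. It is compact and convex, and it contains the point mass at $0$. Let $Q_t$ be its element of maximum entropy, and put $T(\varphi)=\{1/\varphi(\chi):\varphi(\chi)>0\}$.

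**Definition 3.** A *candidate* $\omega$ consists of a function $\varphi\in\mathcal F$, an integer $1\le s\le n$, and offsets $k_{t,i}\in G$ for $t\in T(\varphi)$ and $1\le i\le s$. Its symbol $\psi_\omega$ vanishes where $\varphi$ does. Elsewhere, with $t=1/\varphi(\chi)$,

$$\psi_\omega(\chi)=-\varphi(\chi)\log[Y(\chi)],\qquad Y(\chi)=\frac1{s\,\hat Q_t(\chi)}\sum_{i=1}^s\operatorname{Re}\chi(k_{t,i}),\tag{7}$$

where $[\cdot]$ is the projection onto $[e^{-1},e^{-1/10}]$. We define $M_\omega$, $x_\omega$ and $H_\omega$ from this symbol as in Definition 2.

**Algorithm 2 (Maximum-entropy aggregation)**

*Initialization:* Let $\pi$ be the law of the candidate obtained by drawing $\varphi$ and $s$ uniformly, and then drawing $k_{t,i}\sim Q_{2t}$ independently.

*Aggregation step:* Find the probability $\hat\rho$ on the candidates that minimizes

$$\tfrac12\Big\|\sum_\omega\rho_\omega Ax_\omega-b\Big\|^2+\sum_\omega\rho_\omega\Big(\tfrac12\|Ax_\omega-b\|^2+2\operatorname{tr}H_\omega\Big)+32\operatorname{KL}(\rho\|\pi).\tag{8}$$

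Return $\hat x=\sum_\omega\hat\rho_\omega x_\omega$.

Algorithm 2 has exponentially many candidates, and its purpose is to establish the optimal rate. A rule closer to practice is to decrease, by any search over $w\in\mathcal W$, the criterion

$$\Gamma_\varepsilon(w)=\|Ax_w-b\|^2+\varepsilon u_w+(2+\varepsilon)d_w.\tag{9}$$

For $\varepsilon=0$ this is the criterion of Mallows.

## 4. Accuracy of the algorithms

In the following three theorems, $A$ and $x^*\in\mathbb R^G$ are arbitrary and the data follow (3).

**Theorem 1.** *In the setting of Definition 1, the output of Algorithm 1 satisfies*

$$\mathbb E\,\ell(\hat x)\le\mathbb E\inf_{U\in\mathcal U(p,B)}\big\{(1+\varepsilon)\ell(x_U)+\varepsilon U(x_U)\big\}+C_p\Big(\frac{\log B}{\varepsilon}\Big)^{C_p}.$$

**Theorem 2.** *In the setting of Definition 2, the output of Algorithm 2 satisfies*

$$\mathbb E\,\ell(\hat x)\le\mathbb E\inf_{w\in\mathcal W}\Big\{\ell_w+C\sqrt{(\ell_w+u_w)\log n}\Big\}+C\log^3n .$$

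Both infima are inside the expectation. The competing regularizer may therefore be chosen with knowledge of the true image and of the noise.

**Theorem 3.** *In the setting of Definition 2, let $0<\varepsilon\le1/2$. With probability at least $1-1/n$, all pairs $w,w'\in\mathcal W$ with $\Gamma_\varepsilon(w)\le\Gamma_\varepsilon(w')$ satisfy*

$$(1-\varepsilon)\ell_w\le(1+\varepsilon)\ell_{w'}+2\varepsilon(u_{w'}+d_{w'})+C\varepsilon^{-1}\log^2(2/\varepsilon)\log^3n .$$

We say that $x^*$ *follows the prior* $w$ if $U_w$ is positive definite on $X$, and $x^*\in X$ is independent of $\xi$ with density proportional to $e^{-U_w/2}$. Then $x_w$ is the posterior mean, so no estimator has a smaller expected squared error.

**Corollary 1.** *If $x^*$ follows the prior $w\in\mathcal W$, then $\mathbb E\ell_w=d_w$, and Algorithm 2 satisfies*

$$\mathbb E\,\ell(\hat x)\le d_w+C\sqrt{d_w\log n}+C\log^3n.\tag{10}$$

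*Suppose also that the singular values of $A$ on $X$ obey $(\sigma_i/\sigma_1)^2\asymp i^{-1/2}$ uniformly, which is the decay law of the planar Radon transform. Then*

$$\frac{\mathbb E\|\hat x-x^*\|^2}{\mathbb E\|x_w-x^*\|^2}\to1\qquad\text{whenever}\quad\frac{d_w}{\sqrt{n\log n}}\to\infty .$$

### 4.1. Properties of sparse neighborhoods

**Proof of Lemma 1.** Call a number *moderate* if it is at most $C_p(\eta^{-1}\log B)^{C_p}$. Put

$$q=p+1,\qquad J=\lceil\log_2(n^2B)\rceil,\qquad\tau=2^{-J},\qquad\theta=\eta/J .$$

Then $\tau^{-\theta}\le1+\eta$. By convexity, $V(\tau)\le n^{-2}$ for every admissible $V$.

*Step 1: a dictionary of potentials.* Take the points $t_i=(1+\eta)^{-i/p}$, from $t_0=1$ down to the first one below $\tau$. Call two admissible potentials equivalent if the integers $\lfloor\log_{1+\eta}(V(t_i)+n^{-2})\rfloor$ agree for all $i$. The logarithm of the number of classes is moderate. By monotonicity and the growth bound, equivalent potentials satisfy $V'\le(1+\eta)^2V+n^{-2}$ on $[-1,1]$.

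Choose a representative $V'$ of each class and define

$$W(t)=(1+\eta)^2(|t|/\tau)^\theta V_1(t),\qquad V_1(t)=\max\{V'(t),\,|t|V'(\tau)/\tau\}.$$

Let $\mathcal D$ be the set of these functions $W$. The function $V_1$ is convex, equals $V'$ for $|t|\ge\tau$, and is linear on $[0,\tau]$. Its derivative at $t>0$ is at least $V_1(t)/t$. It follows that each $W\in\mathcal D$ is even and convex, and that:

(a) $W(\lambda t)\le\lambda^qW(t)$ for $\lambda\ge1$;

(b) $W(t)=W(\tau)(|t|/\tau)^{1+\theta}$ for $|t|\le\tau$;

(c) $W''\ge\theta W/t^2$ on $t>0$, in the sense of measures.

For every $V$ in the class of $V'$ we have $V-3n^{-2}\le W\le(1+7\eta)V+3n^{-2}$ on $[-1,1]$.

Given $U$, replace each $V_k$ by the corresponding $W_k$. Put $E_k(x)=\sum_jW_k((\nabla_kx)_j)$ and $\bar U=\sum_{k\ne0}E_k$. Then

$$U-3\le\bar U\le(1+7\eta)U+3\qquad\text{on }[0,1]^G.\tag{11}$$

*Step 2: few offsets dominate the others.* Let $\nu=\log_2n$ and $\kappa=(J+2)(2\nu)^q$. We claim that for every nonempty $S\subset G\setminus\{0\}$ and all $a_k>0$ there is a nonempty $T\subset S$ with $|T|\le\kappa$ and

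$$a_kE_k\le\kappa\sum_{l\in T}a_lE_l\qquad\text{on }[-1,1]^G,\text{ for all }k\in S.\tag{12}$$

For each of the $J+2$ scales $r=\tau,2\tau,\dots,2$, scan $S$ in decreasing order of $a_kW_k(r)$. Keep an offset if the subset sums of the kept offsets remain distinct. The resulting set $T_r$ has at most $\nu$ elements. Every $k\in S$ is a signed sum of distinct offsets $l\in T_r$ with $a_lW_l(r)\ge a_kW_k(r)$. Fix one such ordered sum for each $k$ and $r$.

Let $t=|x_{j+k}-x_j|$, and let $r$ be the smallest scale with $r\ge t$. The signed sum gives a path from $j$ to $j+k$. One of its steps, with offset $l$, has a difference of size $t'\ge t/\nu$. Using (a) if $t>\tau$ and (b) otherwise, we obtain

$$a_kW_k(t)\le2^qa_lW_l(t)\le(2\nu)^qa_lW_l(t').$$

For fixed $k,r,l$, different pixels $j$ use different terms of $E_l$. Summing over $j$ proves (12) with $T=\bigcup_rT_r$.

*Step 3: a sampling distribution.* Apply (12) with unit multipliers to $G\setminus\{0\}$, remove the set obtained, and repeat. Let $a_k\in\{1,\dots,n\}$ be the round in which $k$ is removed. Adding (12) over the first $a_k$ rounds gives $a_kE_k\le\kappa\bar U$. Moreover,

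$$\sum_k1/a_k\le\Lambda:=\kappa(1+\log n).$$

Apply (12) once more to $G\setminus\{0\}$, now with these multipliers, and put $\Phi=\kappa^{-2}\sum_{l\in T}a_lE_l$. Let $g$ be the random function that equals $\Lambda a_kE_k$ with probability $1/(\Lambda a_k)$, and zero with the remaining probability. With the moderate number $K=\Lambda\kappa^3$ we have, on $[-1,1]^G$,

$$\mathbb Eg=\bar U,\qquad\Phi\le\bar U,\qquad0\le g\le K\Phi.\tag{13}$$

*Step 4: two inequalities.* For $0<\lambda\le1$ and all $x,x'$,

$$g(x)\le(1+\lambda)^qg(x')+(2/\lambda)^qg(x-x'),\tag{14}$$

$$\Phi(x-x')^2\le\frac{C_p}{\theta}\big[\Phi(x)+\Phi(x')\big]\Big[\Phi(x)+\Phi(x')-2\Phi\Big(\frac{x+x'}2\Big)\Big].\tag{15}$$

Inequality (14) follows from (a), because any reals $t,t'$ satisfy $|t|\le(1+\lambda)|t'|$ or $|t|\le(2/\lambda)|t-t'|$.

By the Cauchy–Schwarz inequality, it is enough to prove (15) for a single $W$ and scalars $t,t'$. By symmetry we may assume $t\ge|t'|$ and $t>0$. Put $h=(t-t')/2\in[0,t]$. The second difference $W(t)+W(t')-2W(t-h)$ is the integral of a tent function against $W''$. The tent is at least $h/4$ on $[t-h/2,t-h/4]\subset[t/2,t]$. By (a) and (c), the second difference is therefore at least $\theta2^{-q}(h/t)^2W(t)/16$. Since $W(t-t')\le2^q(h/t)W(t)$, inequality (15) follows.

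*Step 5: stability.* Let $g_0,\dots,g_s$ be independent copies of $g$, and put

$$U'=\eta\Phi+\frac1s\sum_{i=1}^sg_i .$$

Let $x$ be the minimum norm minimizer of $F+U'$ on $X$. Let $x'$ be the one obtained when $g_1$ is replaced by $g_0$, and put $N=\Phi(x)+\Phi(x')$. Convexity and the minimality of $x$, followed by the minimality of $x'$, give

$$\eta\Big[N-2\Phi\Big(\frac{x+x'}2\Big)\Big]\le(F+U')(x')-(F+U')(x)\le\frac{g_1(x')+g_0(x)}s\le\frac{KN}s .$$

Together with (13)–(15), this yields

$$g_0(x)-g_0(x')\le KN\Big[(1+\lambda)^q-1+\Big(\frac2\lambda\Big)^q\Big(\frac{C_pK}{\eta\theta s}\Big)^{1/2}\Big].$$

Choose a moderate $1/\lambda$, and then a moderate $s$, so that the right side is at most $\eta N/2$. These choices do not depend on $U$, $F$ or $X$.

By independence and symmetry,

$$\mathbb Eg_0(x)=\mathbb E\bar U(x),\qquad\mathbb Eg_0(x')=\mathbb E\frac1s\sum_{i=1}^sg_i(x),\qquad\mathbb EN=2\mathbb E\Phi(x).$$

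Hence $\mathbb E\bar U(x)\le\mathbb EU'(x)$, and so

$$\mathbb E[F(x)+\bar U(x)]\le F(z)+\mathbb EU'(z)\le F(z)+(1+\eta)\bar U(z).$$

Some realization satisfies this bound, and (11) turns it into (4).

Finally, $U'$ is a sum of at most $s+\kappa$ terms. Each is specified by an offset, an integer $a\le n$, an element of $\mathcal D$, and one of the two coefficients $\eta a/\kappa^2$ and $\Lambda a/s$. Let $\mathcal L$ consist of all such sums. Then $\log|\mathcal L|\le(s+\kappa)\log(1+2n^2|\mathcal D|)$, which is moderate. ∎

### 4.2. Proof of Theorem 1

Put $f=Ax^*$ and $\xi'=(\xi+\alpha\zeta)/(1+\eta)$. Then $b'=f+\xi'$ has the same law as $b$, and $b^+=f+(1+\eta)\xi'$. The vector $b^--f$ is independent of $b^+$ and has covariance $(1+\alpha^{-2})I\le\eta^{-1}I$.

Fix $U$, and let $z=x_U(b')$ and $e=Az-f$. Apply Lemma 1 with $F(x)=\|Ax-b^+\|^2/(1+\eta)$. It provides one of the reconstructions $x$ computed by the algorithm such that, with $v=A(x-z)$,

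$$\|v\|^2+2\langle v,e-(1+\eta)\xi'\rangle+(1+\eta)\big(U(x)-U(z)\big)\le10\eta U(z)+8 .$$

The optimality condition for $z$ gives $U(x)-U(z)\ge2\langle\xi'-e,v\rangle$. On substitution the noise cancels, leaving $\|v\|^2-2\eta\langle e,v\rangle\le10\eta U(z)+8$. Therefore

$$\|v\|^2\le4\eta^2\|e\|^2+20\eta U(z)+16.\tag{16}$$

Let $Y$ be the largest absolute component of $b^--f$ along the directions $A\tilde x-f$, where $\tilde x$ ranges over the $|\mathcal L|$ reconstructions. Conditioning on $b^+$ gives $\mathbb EY^2\le C\eta^{-1}\log(2|\mathcal L|)$.

The selection step implies $\ell(\hat x)-\ell(x)\le2Y\big(\sqrt{\ell(\hat x)}+\sqrt{\ell(x)}\big)$. Thus $\sqrt{\ell(\hat x)}\le\|e\|+\|v\|+2Y$. By (16) and the choice of $\eta$,

$$\ell(\hat x)\le\Big(1+\frac\varepsilon2\Big)\|e\|^2+\frac3\varepsilon\big(2\|v\|^2+8Y^2\big)\le(1+\varepsilon)\ell(z)+\varepsilon U(z)+\frac C\varepsilon(1+Y^2).$$

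This holds for all $U$ simultaneously. Taking the infimum and then the expectation proves the theorem. ∎

### 4.3. Properties of the quadratic models

Fix $w$ and write $\psi=\psi_w$. Let $P_t$ be the law of $\sum_k(N_k-N_k')k$, where the $N_k$ and $N_k'$ are independent Poisson variables with mean $tw_k$. Then $P_t$ is symmetric and

$$\hat P_t=e^{-t\psi}.\tag{17}$$

**Proof of Lemma 2.** Call an integer $i$ *active* if $2^{i-1}<\psi(\chi)\le2^i$ for some $\chi$. The range of the weights forces $|i|\le Cn$.

Let $\Omega_i=\{\psi\le2^i\}$. The function $\sqrt\psi$ is symmetric and subadditive on the group of characters. Hence, if $\chi$ makes $i$ active, then $\Omega_{i-3}$ and $\chi\Omega_{i-3}$ are disjoint subsets of $\Omega_{i+1}$. Thus $|\Omega_{i+1}|\ge2|\Omega_{i-3}|$, and at most $4\log_2n$ integers are active.

For each active $i$ put $t=2^{-i}$. By (17) and Hoeffding's inequality, there are $\lceil C\delta^{-2}\log n\rceil$ offsets over which the average of $\operatorname{Re}\chi$ is within $\delta/100$ of $e^{-t\psi(\chi)}$, for every $\chi$. Call the active integers together with these offsets the *signature* of $w$. There are at most $\exp(C\delta^{-2}\log^3n)$ signatures.

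Suppose that $w$ and $w'$ have the same signature and that $\psi_w(\chi)>0$. For the corresponding $t$ we have $t\psi_w(\chi)\in(1/2,1]$ and $|e^{-t\psi_w(\chi)}-e^{-t\psi_{w'}(\chi)}|\le\delta/50$. This gives (5) at $\chi$. Exchanging $w$ and $w'$ shows that the two symbols have the same zeros. One representative of each signature now gives $\mathcal N_\delta$. ∎

The next lemma refines the coarse description. A relative variance $1/s$ at all frequencies costs only $s\log n$ in relative entropy, however many scales the symbol has.

**Lemma 3.** *For every $w\in\mathcal W$ and $1\le s\le n$ there is a law $\rho$ on the candidates with*

$$\operatorname{KL}(\rho\|\pi)\le s\log n+C\log^3n$$

*such that $\Theta=(\psi_\omega/\psi_w)^\gamma-1$, defined as zero where $\psi_w=0$, satisfies at every character*

$$\Theta\ge-35/36,\qquad|\mathbb E_\rho\Theta|\le C/s,\qquad\mathbb E_\rho\Theta^2\le C/s .$$

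*Under $\rho$, the symbols $\psi_\omega$ and $\psi_w$ have the same zeros.*

**Proof.** Fix $\varphi$ as in (6) and the given $s$. Draw the $k_{t,i}$ independently from $\mu_t=P_t*Q_t$.

The function $h(t)=\operatorname{Ent}Q_t$ is nondecreasing, with values in $[0,\log n]$. By (6) and (17) we have $\mu_t\in\mathcal C_{2t}$. Convolution does not decrease entropy, so (F1) gives

$$\operatorname{KL}(\mu_t\|Q_{2t})\le h(2t)-\operatorname{Ent}\mu_t\le h(2t)-h(t).$$

The elements of $T(\varphi)$ are distinct powers of two, so these bounds add up to at most $\log n$. Therefore $\operatorname{KL}(\rho\|\pi)\le\log(n|\mathcal F|)+s\log n$.

In (7) we have $\hat Q_t(\chi)\ge e^{-1}$. Hence $Y(\chi)$ has variance at most $e^2/s$, and its mean is $y_0=e^{-\psi(\chi)/\varphi(\chi)}\in[e^{-3/5},e^{-1/5}]$. The function $y\mapsto(-\log[y])^\gamma$ is Lipschitz on $\mathbb R$ and smooth near that interval. Its first-order Taylor remainder at $y_0$ is thus at most $C(y-y_0)^2$ in absolute value, for all real $y$. This proves both moment bounds. Finally, $\psi_\omega\ge\varphi/10\ge\psi/6$. ∎

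**Lemma 4.** *For the law $\rho$ of Lemma 3 and every $b$,*

$$\mathbb E_\rho\,\ell(x_\omega)\le\ell_w+C(\ell_w+u_w)/s .$$

**Proof.** Put $R=M_w^{\gamma/2}$, so that $M_\omega^\gamma=R(I+\Theta)R$. On $X$ use the semi-inner product $\langle y,z\rangle_*=\langle Ay,Az\rangle+\langle Ry,Rz\rangle$. Subtracting the normal equations shows that $v=x_\omega-x_w$ satisfies

$$\langle v,z\rangle_*+\langle Rv,\Theta Rz\rangle=-\langle\Theta Rx_w,Rz\rangle\qquad(z\in X).\tag{18}$$

Taking $z=v$ gives $\|v\|_*\le36\|\Theta Rx_w\|$. Hence $\mathbb E_\rho\|v\|_*^2\le Cu_w/s$.

Now let $e=A(x_w-x^*)$ and take $z=x_w(e)$. Then $\|z\|_*\le\|e\|$ and $\langle e,Av\rangle=\langle v,z\rangle_*$. By (18), Lemma 3 and the Cauchy–Schwarz inequality,

$$|\mathbb E_\rho\langle e,Av\rangle|\le C\sqrt{u_w}\,\|e\|/s .$$

Expanding $\ell(x_\omega)=\|e+Av\|^2$ completes the proof. ∎

For a symmetric matrix $D$ put $Z(D)=2\langle\xi,Db\rangle-2\operatorname{tr}D$. The following estimate is of the type used by Bellec (2018).

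**Lemma 5.** *If $\|D\|\le1$, then $\mathbb E\exp\big(\frac1{32}[Z(D)-\frac12\|Db\|^2]\big)\le1$.*

**Proof.** After diagonalizing $D$, it suffices to treat scalars $D=\delta\in[-1,1]$ and $b=f+\xi$. Put $\lambda=1/32$ and $a=\lambda(2\delta-\delta^2/2)$, so that $|a|\le5|\delta|/64$. The logarithm of the expectation equals

$$\Big[-\tfrac12\log(1-2a)-2\lambda\delta\Big]+\frac{\lambda\delta^2f^2}2\Big[\frac{\lambda(2-\delta)^2}{1-2a}-1\Big].$$

The first bracket is at most $2a^2-\lambda\delta^2/2\le0$. The second is at most $\frac13-1$. ∎

### 4.4. Proofs of Theorem 2 and Corollary 1

**Proof of Theorem 2.** Write $f=Ax^*$, $z_\omega=Ax_\omega$, $z_\rho=\sum\rho_\omega z_\omega$ and $\operatorname{var}(\rho)=\sum\rho_\omega\|z_\omega-z_\rho\|^2$. Up to a term independent of $\rho$, the objective (8) equals

$$\|z_\rho-f\|^2+\tfrac12\operatorname{var}(\rho)-\sum_\omega\rho_\omega Z(H_\omega)+32\operatorname{KL}(\rho\|\pi).$$

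It remains convex after subtracting $\frac12\|z_\rho\|^2$. Its value at any $\rho$ therefore exceeds the minimum by at least $\frac12\|z_\rho-z_{\hat\rho}\|^2$. We also have

$$\mathbb E_\rho\ell(x_\omega)=\|z_\rho-f\|^2+\operatorname{var}(\rho),$$

$$\operatorname{var}(\hat\rho)+\operatorname{var}(\rho)+\|z_{\hat\rho}-z_\rho\|^2=\sum_{\omega,\omega'}\hat\rho_\omega\rho_{\omega'}\|z_\omega-z_{\omega'}\|^2 .$$

With $\Delta_{\omega\omega'}=Z(H_\omega-H_{\omega'})-\frac12\|z_\omega-z_{\omega'}\|^2$, these facts give

$$\ell(\hat x)\le\mathbb E_\rho\ell(x_\omega)+\sum_{\omega,\omega'}\hat\rho_\omega\rho_{\omega'}\Delta_{\omega\omega'}+32\operatorname{KL}(\rho\|\pi)-32\operatorname{KL}(\hat\rho\|\pi).$$

Put $\Sigma=\sum\pi_\omega\pi_{\omega'}e^{\Delta_{\omega\omega'}/32}$. By Jensen's inequality, the double sum is at most $32[\operatorname{KL}(\hat\rho\|\pi)+\operatorname{KL}(\rho\|\pi)+\log\Sigma]$. Hence, for all $\rho$ simultaneously,

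$$\ell(\hat x)\le\mathbb E_\rho\ell(x_\omega)+64\operatorname{KL}(\rho\|\pi)+32\log\Sigma.\tag{19}$$

Lemma 5 gives $\mathbb E\log\Sigma\le0$.

If $\ell_w+u_w\le n^2\log n$, use Lemmas 3 and 4 with $s=\max\{1,\lceil\sqrt{(\ell_w+u_w)/\log n}\,\rceil\}\le n$. The first two terms on the right of (19) are then at most

$$\ell_w+C\sqrt{(\ell_w+u_w)\log n}+C\log^3n.\tag{20}$$

Otherwise use the law of Lemma 3 for the zero weights and $s=1$. Its only candidate is the least-squares solution on $X$. The error of this solution is at most $\ell_w+\|\Pi\xi\|^2$, where $\Pi$ is the orthogonal projector onto $AX$. Thus (20) holds after adding $(\|\Pi\xi\|^2-2n)_+$, which does not depend on $w$ and has expectation at most $1$.

Taking the infimum over $w$ and then the expectation proves the theorem. ∎

**Proof of Corollary 1.** Let $\bar A$ be the restriction of $A$ to $X$, and let $S$ be the matrix of $U_w$ on $X$. The prior covariance is $S^{-1}$ and the posterior covariance is $P=(\bar A^T\bar A+S)^{-1}$. Hence

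$$\mathbb E\ell_w=\operatorname{tr}\bar AP\bar A^T=d_w,\qquad\mathbb Eu_w=\operatorname{tr}S(S^{-1}-P)=d_w .$$

Theorem 2 and Jensen's inequality give (10).

Since $x_w$ is the posterior mean, every estimator satisfies

$$\mathbb E\ell(\hat x)=d_w+\mathbb E\|A(\hat x-x_w)\|^2.\tag{21}$$

In the same way, the excess error in the image norm equals $\mathbb E\|\hat x-x_w\|^2$. By (10) and (21), it is $O\big(\sigma_1^{-2}\sqrt n\,(\sqrt{d_w\log n}+\log^3n)\big)$.

On the other hand, $\mathbb E\|x_w-x^*\|^2=\operatorname{tr}P=\sum_ih_i/\sigma_i^2$, where the $h_i$ are the diagonal entries of $H_w$ in the left singular basis of $\bar A$. They lie in $[0,1]$ and sum to $d_w$. Thus $\operatorname{tr}P\ge\sum_{i\le d_w}\sigma_i^{-2}$, which is of order $\sigma_1^{-2}d_w^{3/2}$. Comparing the two estimates proves the last assertion. ∎

### 4.5. Proof of Theorem 3

Suppose first that $w,w'$ satisfy (5). The formula

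$$\langle y,H_wy\rangle=\max_{x\in X}\{2\langle y,Ax\rangle-\|Ax\|^2-U_w(x)\}$$

gives $e^{-2\delta}H_w\le H_{w'}\le e^{2\delta}H_w$. The normal equations give

$$|\langle y,(H_{w'}-H_w)b\rangle|=|\langle x_{w'}(y),(M_{w'}^\gamma-M_w^\gamma)x_w\rangle|\le C\delta\sqrt{\langle y,H_{w'}y\rangle\,u_w}.\tag{22}$$

We shall choose a small constant $c_0$, and then a smaller constant $c_1$. Let $J$ be the least integer with $2^{-J}\le c_0\varepsilon$. For $w\in\mathcal W$ and $0\le j\le J$, let $H^j$ be the matrix belonging to its approximation in $\mathcal N_{2^{-j}}$. The increments $D_j=H^j-H^{j-1}$ satisfy

$$\|D_j\|\le C2^{-j},\qquad\|D_jb\|^2\le C4^{-j}u_w .$$

Put $\lambda_j=c_1\varepsilon4^j/J$, so that $\lambda_j\|D_j\|\le1$. As $w$ varies, $D_j$ takes at most $\exp(C4^j\log^3n)$ values. We apply Lemma 5 and Markov's inequality to $\pm\lambda_jD_j$, and to $\pm c_1\varepsilon D$ for every difference $D$ of two matrices belonging to $\mathcal N_1$. We also apply (F2) to each matrix belonging to $\mathcal N_1$. A union bound shows that, with probability at least $1-1/n$, the following inequalities all hold:

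$$|Z(D_j)|\le\tfrac12\lambda_j\|D_jb\|^2+C4^j\lambda_j^{-1}\log^3n,$$

$$|Z(D)|\le\tfrac12c_1\varepsilon\|Db\|^2+C(c_1\varepsilon)^{-1}\log^3n,$$

$$\langle\xi,H^0\xi\rangle\le2\operatorname{tr}H^0+C\log^3n .$$

Summing the first over $j$ gives

$$|Z(H^J-H^0)|\le\tfrac\varepsilon4u_w+C\varepsilon^{-1}J^2\log^3n .$$

The third, together with (22) and the order relations above, gives

$$|Z(H_w-H^J)|\le\tfrac\varepsilon4(u_w+d_w)+C\log^3n .$$

Now let $w,w'$ be arbitrary, and let $D$ be the difference of their coarsest approximations. By (22), $\|Db\|^2\le C(\ell_w+\ell_{w'}+u_w+u_{w'})$. Adding the estimates, we obtain

$$|Z(H_w-H_{w'})|\le\varepsilon(\ell_w+u_w+d_w+\ell_{w'}+u_{w'}+d_{w'})+C\varepsilon^{-1}J^2\log^3n.\tag{23}$$

Up to a term independent of $w$, we have $\Gamma_\varepsilon(w)=\ell_w-Z(H_w)+\varepsilon(u_w+d_w)$. Substituting (23) into $\Gamma_\varepsilon(w)\le\Gamma_\varepsilon(w')$ proves the theorem. ∎

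**Remark 1.** By (23), the coefficient of $d_w$ in (9) may be any data-dependent number in $[2+\varepsilon,2+3\varepsilon]$, at the cost of replacing $2\varepsilon$ by $4\varepsilon$ in Theorem 3. A scalar noise variance thus needs to be known only to relative accuracy $c\varepsilon$. For an inconsistent system with $m-\operatorname{rank}A\ge C\varepsilon^{-2}\log n$, the least-squares residual provides this accuracy with probability at least $1-1/n$, by (F2).

## 5. Lower bounds

### 5.1. Optimality of the quadratic rate

The next theorem shows that the excess error in (10) has the best possible order when $\log^5n\le d\le n$.

**Theorem 4.** *Let $n\ge C$, $C\log n\le d\le n$ and $\gamma\in\{1,2\}$, and let $X$ consist of the images with mean zero. There is an orthogonal projector $A$ with the following property. For every estimator $\hat x$ there is $w\in\mathcal W$ with $cd\le d_w\le d$ such that, when $x^*$ follows the prior $w$,*

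$$\mathbb E\,\ell(\hat x)\ge d_w+c\sqrt{d\log n}.$$

**Proof.** Keep each conjugate class $\{\chi,\bar\chi\}$ of nontrivial characters independently with probability $d/(2n)$. By Bernstein's inequality, some outcome $\Omega$ satisfies

$$d/4\le|\Omega|\le d,\qquad\Big|\sum_{\chi\in\Omega}\chi(k)\Big|\le C\sqrt{d\log n}\quad(k\ne0).$$

Let $A$ be the projector onto these frequencies.

Let $G_0$ contain one element of each class $\{k,-k\}$ with $k\ne0$. Put $s=\lfloor c_1\sqrt{d/\log n}\rfloor\ge1$, with $c_1$ small. We have $2\operatorname{Re}\chi(k)\operatorname{Re}\chi(l)=\operatorname{Re}[\chi(k+l)+\chi(k-l)]$. By diagonal dominance, the Gram matrix of any $2s$ of the vectors $(\operatorname{Re}\chi(k))_{\chi\in\Omega}$, $k\in G_0$, has its eigenvalues in $[d/16,2d]$.

Since $s\le\sqrt n$, greedy packing gives $\exp(cs\log n)$ subsets $S\subset G_0$ of size $s$ with $|S\setminus S'|\ge s/2$ whenever $S\ne S'$. Given $0<\eta\le1$, put weight $1/(2n)$ on every offset and add $\eta/(2s)$ on $S$. At nontrivial characters the symbol is

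$$\psi_S(\chi)=1+\eta-\frac\eta s\sum_{k\in S}\operatorname{Re}\chi(k)\in[1,3].$$

Hence $\sum_\Omega(\psi_S-\psi_{S'})^2\asymp\eta^2d/s$ for $S\ne S'$.

In a real Fourier basis of the range of $A$, the data have independent centered normal coordinates with variances $1+\psi_S^{-\gamma}$. The vector $Ax_S$ is obtained by multiplying them by $1/(1+\psi_S^\gamma)$. So the number of degrees of freedom lies in $[cd,d]$, and any two of these data laws have relative entropy at most $C\eta^2d/s$.

Two such multipliers differ by at most $C\eta$ at each frequency, and the squared differences have sum of order $\eta^2d/s$. By (F2), under the prior belonging to $S$,

$$\|A(x_S-x_{S'})\|^2\ge c\eta^2d/s\tag{24}$$

except with probability $\exp(-c_2d/s)$, where $c_2$ does not depend on $\eta$.

Since $d/s\asymp s\log n$, we may retain $N=\lfloor\exp(c_3d/s)\rfloor$ of the sets, with $c_3\le c_2/2$ small. For large $n$ we have $N\ge16$, and (24) holds for all $S'\ne S$ with probability at least $3/4$. Choose the constant $\eta$ so that the relative entropies are at most $\frac14\log N$.

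By Fano's inequality, the test that minimizes $\|A(\hat x-x_S)\|$ over $S$ errs with probability at least $1/2$ under some $S$. Under that $S$, with probability at least $1/4$, the quantity $\|A(\hat x-x_S)\|^2$ is at least a quarter of the right side of (24). Identity (21) completes the proof. ∎

### 5.2. Necessity of the hypotheses

**Proposition 1.** *Let $n$ be large. In each case below there are a matrix $A$, a set $X$ and a family of images on which every estimator has worst-case expected error at least $cn$. Nevertheless, every image of the family has a regularizer $U$ such that:*

*(i) $U$ is quadratic and $\mathbb E\ell(x_U)\le12$. This occurs both under Definition 2 with $\gamma=1$ and under Definition 1 with $p=2$, $B=n^5$.*

*(ii) $U$ satisfies Definition 1 with $B=n$, except for the growth bound, and $\mathbb E[\ell(x_U)+U(x_U)]\le C$.*

*(iii) $U$ is quadratic with pixel-dependent weights $0\le w_{ij}\le n$, and $\mathbb E[\ell(x_U)+U(x_U)]\le12$.*

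Thus the regularization term in Theorems 1 and 2, the growth bound, and shift invariance cannot be dropped.

**Proof.** Each family is a cube $\{x^0+\sum_{i\le r}t_iv_i:t_i\in\{0,1\}\}$, where $r\ge cn$ and the vectors $Av_i$ are orthogonal with norms in $[1/2,1]$. Under the uniform law on the cube, each $t_i$ contributes a constant to the Bayes error. This proves the lower bound.

Put $y=x_U-x^*$ and $\ell=\|Ay\|^2$. Comparing $x_U$ with $x^*\in X$ gives

$$\ell+U(x_U)-U(x^*)\le2\langle\xi,Ay\rangle.\tag{25}$$

In (i) and (ii) the matrix has one distinguished first row, and we write $\xi=[\xi_0;\bar\xi]$ accordingly.

(i) Let $X$ consist of the images with mean zero, and let $\delta_0$ be the unit image at pixel $0$. Put $\kappa=5n^2$, $\beta=n\kappa^2$ and $A=[\beta\delta_0^T;\kappa I]$. Let the vectors $\kappa v_i$ be an orthonormal basis of the even images that have mean zero and vanish at $0$. Take $x^*=\delta_0-1/n+v$ with $v=\sum t_iv_i$, so that $\|v\|_1\le1/(5n)$.

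Let $M$ be convolution with $\delta_0-1/n+\sum_{i\ge1}(-v)^{*i}$. This kernel is even, has sum zero, and is within $1/(4n)$ of $-1/n$ away from the origin. So $M=M_w$ for positive weights of order $1/n$. Moreover, $M\ge I/2$ on $X$ and $Mx^*=\delta_0-1/n$. For $U(x)=\beta\langle x,Mx\rangle$, inequality (25) gives

$$\ell+\tfrac\beta2\|y\|^2\le2(\xi_0-1)\beta y_0+2\kappa\langle\bar\xi,y\rangle\le\tfrac\ell2+2(\xi_0-1)^2+\tfrac\beta2\|y\|^2+\tfrac2n\|\bar\xi\|^2 .$$

Hence $\mathbb E\ell\le12$. The substitution $x\mapsto\frac12+\frac x4$ carries the example to the images in $[0,1]^G$ with mean $1/2$.

(ii) Let $X=\{x\in[0,1]^G:x_0=0\}$ and $A=[n\mathbf 1^T;I]$. Let $x^*$ be even, with $x_k^*\in\{1/2,1\}$ for $k\ne0$. To form the cube, pair up classes $\{k,-k\}$ of equal size and assign the two values to each pair in either order.

Put $V_k(t)=n(|t|-x_k^*)_+$. Then $U(x^*)=0$ and $U(x_U)\ge n\sum_k(y_k)_+$. It follows that $n\|y\|_1\le2U(x_U)+\sqrt\ell$. Since also $\|y\|_1\le n$, inequality (25) gives

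$$\ell+\tfrac12U(x_U)\le\big(2|\xi_0|+\tfrac14\big)\sqrt\ell+2n\big(\|\bar\xi\|_\infty-n/8\big)_+ ,$$

and the claim follows.

(iii) Let $A=I$, $X=[0,1]^G$ and $x^*\in\{0,1\}^G$. Put $U(x)=n\|x-Px\|^2$, where $P$ averages over each level set of $x^*$. This is a sum of terms $w_{ij}(x_i-x_j)^2$ with $0\le w_{ij}\le n$. By (25) and the Cauchy–Schwarz inequality, $\ell+U(x_U)\le4(\|P\xi\|^2+\|\xi\|^2/n)$, which has expectation at most $12$. ∎

## 6. Conclusions

Under Gaussian noise, and within the shift-invariant classes of Definitions 1 and 2, the estimation problem posed by Scolnik et al. (2008) has a positive answer in the data norm for every system matrix. The radius need not be limited in advance. For convex potentials, a polylogarithmic number of neighbors suffices in the sense of Lemma 1. For quadratic Gibbs priors with $d\ge\log^5n$, not knowing any of the weights increases the optimal error by a worst-case relative amount of exact order $\sqrt{(\log n)/d}$.

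Several questions remain open. The exponent $C_p$ in Theorem 1 has not been optimized. For fixed $p$ and $\varepsilon$ and polynomial $B$, Algorithm 1 solves quasi-polynomially many convex problems, and we do not know a polynomial-time rule with the same guarantee. Theorem 3 applies to any search that decreases (9), but it does not show how to find the global minimum. Optimality in the image norm has been proved only under the assumptions of Corollary 1.

## References

Alberti, G.S., De Vito, E., Lassas, M., Ratti, L., Santacesaria, M., 2021. Learning the optimal Tikhonov regularizer for inverse problems. *Advances in Neural Information Processing Systems* 34.

Basu, A., Kothari, P.K., Meka, R., Tudose, S., 2026. Optimal sparsifiers for abelian Cayley graphs. arXiv:2607.08261.

Bellec, P.C., 2018. Optimal bounds for aggregation of affine estimators. *Annals of Statistics* 46, 30–59.

Bellec, P.C., Yang, D., 2019. The cost-free nature of optimally tuning Tikhonov regularizers and other ordered smoothers. arXiv:1905.12517.

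Bousquet, O., Elisseeff, A., 2002. Stability and generalization. *Journal of Machine Learning Research* 2, 499–526.

Cavalier, L., Tsybakov, A.B., 2002. Sharp adaptation for inverse problems with random noise. *Probability Theory and Related Fields* 123, 323–354.

Csiszár, I., 1975. I-divergence geometry of probability distributions and minimization problems. *Annals of Probability* 3, 146–158.

Dai, D., Rigollet, P., Xia, L., Zhang, T., 2014. Aggregation of affine estimators. *Electronic Journal of Statistics* 8, 302–327.

Hansen, P.C., O'Leary, D.P., 1993. The use of the L-curve in the regularization of discrete ill-posed problems. *SIAM Journal on Scientific Computing* 14, 1487–1503.

Khanna, S., Putterman, A., Sudan, M., 2024. Code sparsification and its applications. *Proceedings of SODA 2024*.

Kneip, A., 1994. Ordered linear smoothers. *Annals of Statistics* 22, 835–866.

Koutis, I., 2014. Simple parallel and distributed algorithms for spectral graph sparsification. *Proceedings of SPAA 2014*.

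Lange, K., 1990. Convergence of EM image reconstruction algorithms with Gibbs smoothing. *IEEE Transactions on Medical Imaging* 9, 439–446.

Laurent, B., Massart, P., 2000. Adaptive estimation of a quadratic functional by model selection. *Annals of Statistics* 28, 1302–1338.

Li, K.-C., 1986. Asymptotic optimality of $C_L$ and generalized cross-validation in ridge regression with application to spline smoothing. *Annals of Statistics* 14, 1101–1112.

Mallows, C.L., 1973. Some comments on $C_p$. *Technometrics* 15, 661–675.

Melnyk, O., Neumayer, S., 2026. Data-driven regularization for inverse problems. arXiv:2610.40048.

Nemirovski, A., 2000. Topics in non-parametric statistics. In *Lecture Notes in Mathematics* 1738. Springer, Berlin.

Ostrovsky, D., Harchaoui, Z., Juditsky, A., Nemirovski, A., 2016. Structure-blind signal recovery. *Advances in Neural Information Processing Systems* 29.

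Scolnik, H.D., Echebest, N.E., Guardarucci, M.T., 2008. Incomplete oblique projections method for solving regularized least-squares problems in image reconstruction. *International Transactions in Operational Research* 15, 417–438.

Shalev-Shwartz, S., Shamir, O., Srebro, N., Sridharan, K., 2010. Learnability, stability and uniform convergence. *Journal of Machine Learning Research* 11, 2635–2670.

Tsybakov, A.B., 2003. Optimal rates of aggregation. *Proceedings of COLT 2003*.

Varadarajan, K., Xiao, X., 2012. A near-linear algorithm for projective clustering integer points. *Proceedings of SODA 2012*.

Verzelen, N., 2010. Adaptive estimation of stationary Gaussian fields. *Annals of Statistics* 38, 1363–1402.

Wahba, G., 1990. *Spline Models for Observational Data*. SIAM, Philadelphia.
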